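# The Size of Focused Sets for Search Limited to m Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *focused set* is a set of functions over which given search algorithms have identical performance. We consider two deterministic, non-repeating algorithms limited to $m$ steps, on functions with $q\ge2$ possible values. If the two algorithms never share more than $s$ sample points, then every function lies in a focused set with at most $3\min(q,2m)^s-1$ members, however large the search space is. Lower bounds show that the worst case is $\min(q,m)^{\Theta(s)}$ for all $4\le s\le m$. For an arbitrary pair of such algorithms, a bound of order $q^s/\delta^2$ holds for the functions on which at most $s$ points are shared, apart from a fraction $\delta$ of all functions. Three algorithms behave differently: with at most $m$ values, they can require a focused set of size exponential in $m$, although no two of them ever share more than four points.

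**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, Search

**General Terms:** Theory, Algorithms

**Keywords:** No Free Lunch, focused sets, black box search

## 1. INTRODUCTION

This paper determines how many functions are needed to cancel the advantage that one search algorithm has over another on a given function. Throughout, algorithms are deterministic, never resample a point, and stop after $m$ steps. The search space has $N$ points and the codomain has $q\ge2$ values. We write

$$w=\min(q,2m).$$

The Focused No Free Lunch result of Whitley and Rowe [9] for $m$ steps says that two functions suffice when the algorithms "benignly interact," which means that their traces can be exchanged without a conflict at a shared point. When there is a conflict, they build a focused set by a heuristic that has no size guarantee. Counting traces gives only the exponential bound $w^m$.

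We show that the worst-case size is governed by the *overlap* of the two algorithms: the largest number of points that both sample on one function. If the overlap is at most $s$, every function $f$ lies in a focused set of at most $3w^s-1$ functions. This is two functions when $s=0$, and polynomially many in $m$ for every fixed $s$. Each member differs from $f$ at no more than $2m$ points, so it is compressible when $f$ is compressible and $m$ is small.

The bound is close to best possible. If $s\ge3$ and $m\ge4q^{s-3}+s$, more than $2q^{s-3}$ functions can be necessary. For all $4\le s\le m$, the worst case is $\min(q,m)^{\Theta(s)}$, with absolute constants in the exponent. These lower bounds hold even if the algorithms only have to tie under one suitably chosen performance measure.

Two further results examine the hypotheses. If we know only the overlap on $f$ itself, a similar upper bound holds outside a small fraction of all functions, and exceptions do occur. If there are three algorithms, constant overlap no longer gives a polynomial bound.

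### 1.1 Background

Wolpert and Macready [10] showed that non-repeating algorithms have equal average performance over the set of all functions. Schumacher, Vose and Whitley [7] identified the sets with this property. The *permutation closure* of $f:X\to Y$ consists of the functions $f\circ\sigma$, where $\sigma$ is a permutation of $X$.

**THEOREM 1 (SHARPENED NFL [7]).** *All algorithms that run for $N$ steps produce the same multiset of value sequences over a set of functions exactly when that set contains the permutation closure of each of its members.*

Whitley and Rowe [9] restricted the collection of algorithms. For exhaustive search they showed that the smallest focused set containing $f$ is a group orbit. For two algorithms with fixed search orders, they bounded its size by Landau's function of $N$. Their result on benign interaction is Lemma 4 of that paper.

Rowe, Vose and Wright [6] developed the symmetry view of No Free Lunch. Duéñez-Guzmán and Vose [2] extended the theory to restricted benchmarks, restricted collections of algorithms, limited numbers of steps and given performance measures. Joyce and Herrmann [3] gave a version for restricted performance measures. McDermott's survey [5] observes that the known constructions give little idea of what the members of a focused set look like. We know of no earlier upper or lower bound on focused sets in terms of a positive overlap.

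Several of our tools have earlier sources. Chaining functions through common traces is the idea behind the heuristic BUILD.TRACES in [9]. Drawing a function value only when it is requested is a device used by Culberson [1]. Soares [8] showed that a connected Eulerian digraph with $n$ vertices and minimum degree $\delta$ has diameter at most $3n/(\delta+1)+O(1)$, and our Lemma 2 is a weighted analogue of that result. All proofs that we need are included.

### 1.2 One Shared Point

Let $A$ sample the points 1, 2, 3, and let $B$ sample 3, 4, 5. Consider the following functions, where a to e are distinct values.

| function | trace of $A$ | trace of $B$ |
|---|---|---|
| $f_1$ = < a b c d e > | a b c | c d e |
| $f_2$ = < c d e d a > | c d e | e d a |
| $f_3$ = < e d a b c > | e d a | a b c |

The interaction on $f_1$ is not benign, since exchanging the traces would put both e and a at point 3. Nevertheless the two algorithms produce the same traces over these three functions.

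This chain is easy to close because the search orders are fixed. With adaptive algorithms, changing one value can move every later sample point.

## 2. FOCUSED SETS AND OVERLAP

Let $|X|=N\ge m$ and $|Y|=q$. The *trace* $\mathrm{tr}_A(f)\in Y^m$ is the sequence of values that algorithm $A$ sees on $f$. Any word $a\in Y^m$ determines $m$ distinct points of $X$, and $\mathrm{tr}_A(g)=a$ exactly when $g$ takes the values $a_1,\dots,a_m$ at those points. In particular, every word is a trace of every algorithm.

**DEFINITION 1.** *A set $F\subseteq Y^X$ is* focused *for a collection of algorithms if they all produce the same multiset of traces over $F$. The size of the smallest focused set containing $f$ is denoted by $\varphi(f)$.*

Equivalently, every *performance measure* $u:Y^m\to\mathbb R$ has the same total over $F$ for each algorithm.

**DEFINITION 2.** *The* overlap of $A$ and $B$ on $f$ *is the number of points sampled by both when they are run on $f$. The* overlap of $A$ and $B$ *is its maximum over all $f$. We let $\Phi(q,m,s)$ be the largest value of $\varphi(f)$ over all finite search spaces, all pairs of $m$-step algorithms with overlap at most $s$, and all $f$.*

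### 2.1 Algorithms with Bounded Overlap

**LEMMA 1.** *Suppose that $g_1=f$ and $\mathrm{tr}_B(g_i)=\mathrm{tr}_A(g_{i+1})$ for $1\le i\le L$, where $g_{L+1}=g_1$. Then some subset of $\{g_1,\dots,g_L\}$ contains $f$ and is focused.*

PROOF. Take a shortest sequence of this kind that starts with $f$ and uses only the given functions. Suppose $\mathrm{tr}_A(g_i)=\mathrm{tr}_A(g_j)$ with $i<j\le L$. If $i>1$ we could delete $g_i,\dots,g_{j-1}$, and if $i=1$ we could delete $g_j,\dots,g_L$. So the functions are distinct. The traces of $B$ are a cyclic shift of the traces of $A$. □

Benign interaction is the case $L=2$. To find short chains in general, we put weights on pairs of traces.

Let $\mu$ be a positive probability distribution on a finite set $V$. Let $P$ be a distribution on $V\times V$ whose two marginals both equal $\mu$. We call $(a,b)$ an *arc* if $P(a,b)>0$. We write $\mathrm{dist}$ for directed distance and $P(S,S')$ for the weight of $S\times S'$. Equality of the marginals gives

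$$P(S,V\setminus S)=P(V\setminus S,S)\qquad\text{for all }S\subseteq V.\tag{1}$$

**LEMMA 2.** *If $K$ is a positive integer and $P(a,b)\le K\mu(a)\mu(b)$ for all $a,b$, then every arc lies on a closed walk of length at most $3K-1$.*

PROOF. Let $(a,b)$ be an arc. No arc leaves the set of vertices reachable from $b$. By (1) no arc enters it, so it contains $a$. Put $d=\mathrm{dist}(b,a)$. Let $L_i$ be the set of vertices at distance $i$ from $b$, with $L_{-1}=\emptyset$.

Fix $0\le i\le d$ and let $S=L_0\cup\dots\cup L_{i-1}$. Every arc leaving $S$ goes from $L_{i-1}$ to $L_i$, so (1) gives $P(L_i,S)\le P(L_{i-1},L_i)$. Therefore

$$\mu(L_i)\le P(L_{i-1},L_i)+P(L_i,L_i)+P(L_i,L_{i+1})\le K\mu(L_i)\,\mu(L_{i-1}\cup L_i\cup L_{i+1}).$$

Thus these three layers have measure at least $1/K$. If $d\ge3K-1$, the triples for $i=0,3,\dots,3K-3$ are disjoint, have total measure at least 1, and omit $a$. This is impossible, so $d+1\le3K-1$. □

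**THEOREM 2.** *Let $A$ and $B$ have overlap at most $s$, and let $f$ be any function.*

*(a) The function $f$ lies in a focused set of at most $3w^s-1$ functions, each of which differs from $f$ at no more than $2m$ points.*

*(b) If $N\ge m^2+2m$, then $f$ lies in a focused subset of its permutation closure with fewer than $9(m+1)^{2s}$ members, each of which differs from $f$ at no more than $4m$ points.*

PROOF. (a) Let $W$ be the set of values in the two traces on $f$, so that $|W|\le w$. Choose $g$ uniformly from $W^X$, and let $P$ be the distribution of $(\mathrm{tr}_A(g),\mathrm{tr}_B(g))$. Both marginals equal the uniform distribution $\mu$ on $W^m$. An arc $(a,b)$ prescribes $g$ at $2m-j$ points, where $j\le s$ is the overlap on $g$. Hence

$$P(a,b)=|W|^{j-2m}\le w^s\mu(a)\mu(b).\tag{2}$$

The pair of traces on $f$ is an arc. By Lemma 2 it lies on a closed walk of length at most $3w^s-1$. Represent this arc by $f$. Represent each other arc by the function that takes the prescribed values and equals $f$ elsewhere. Now apply Lemma 1.

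(b) Put $n=m^2+2m$ and $(n)_i=n(n-1)\cdots(n-i+1)$. Choose a set $E\subseteq X$ of $n$ points that includes all points sampled on $f$. Let $V$ be the set of sequences of $m$ distinct points of $E$, and let $\mu$ be uniform on $V$.

For $a\in V$, write $f(a)=(f(a_1),\dots,f(a_m))$. If $A$ samples $x_1,\dots,x_m$ when its trace is $f(a)$, let $\sigma^A_a$ be the partial map $x_i\mapsto a_i$. Define $\sigma^B_b$ in the same way. If $\sigma^A_a\cup\sigma^B_b$ is a well-defined injection on $2m-j$ points, put $P(a,b)=1/(n)_{2m-j}$. Otherwise put $P(a,b)=0$.

To compute the marginals, fix $a$ and run $B$, extending $\sigma^A_a$ along the way. Each point without an image receives a uniformly chosen unused point of $E$, and $B$ is always told the value of $f$ at the image. The resulting sequence of images is a compatible $b$, and each compatible $b$ has probability $1/(n-m)_{m-j}$. So $\sum_bP(a,b)=1/(n)_m=\mu(a)$. The other marginal is symmetric.

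The injection of an arc extends to a permutation $\sigma$ of $X$ that moves at most $4m$ points. The function $f\circ\sigma$ has traces $f(a)$ and $f(b)$, and overlap $j$. Hence $j\le s$, and

$$\frac{P(a,b)}{\mu(a)\mu(b)}=\frac{(n)_m}{(n-m)_{m-j}}\le n^j\prod_{i=0}^{m-j-1}\Bigl(1+\frac m{n-m-i}\Bigr)\le n^s\Bigl(1+\frac1m\Bigr)^m<3n^s.$$

The two sequences of points sampled on $f$ form an arc for which $\sigma$ can be the identity. Apply Lemma 2 with $K=3n^s$, and then Lemma 1. □

### 2.2 Arbitrary Pairs of Algorithms

Two algorithms may share few points on $f$ and many points on other functions. The next result uses only the overlap observed on $f$.

**THEOREM 3.** *Let $A$ and $B$ be any two algorithms, and let $s\ge0$ and $R\ge1$ be integers. The functions $f$ on which the overlap is at most $s$ and for which $\varphi(f)>5R$ make up a fraction at most $3\sqrt{q^s/R}$ of $Y^X$.*

PROOF. Use the distribution $P$ from Theorem 2(a) with $W=Y$. Put $K=q^s$ and $\eta=\sqrt{K/R}$. Call an arc *light* if its overlap is at most $s$. As in (2), light arcs satisfy $P(a,b)\le K\mu(a)\mu(b)$. By Lemma 1, it suffices to show that the light arcs on no closed walk of length at most $5R$ have weight at most $3\eta$.

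The *ball* of $a$ is the set of $a'$ with $\mathrm{dist}(a,a')\le R$ and $\mathrm{dist}(a',a)\le R$. Call $a$ *large* if its ball has measure at least $\eta/K$, and *small* otherwise.

First consider arcs that start at large vertices. A maximal family of large vertices with disjoint balls has at most $K/\eta$ members. Every large vertex is within distance $2R$ of some member, in both directions. So the large vertices split into at most $K/\eta$ classes, and any two vertices of a class are at distance at most $4R$.

We now use the usual Poincaré recurrence argument. Let $Z_0,Z_1,\dots$ be the stationary Markov chain in which $(Z_i,Z_{i+1})$ has distribution $P$. For a class $C$, the events

$$E_i=\{Z_i\in C\text{ and }Z_{i+1},\dots,Z_{i+R}\notin C\},\qquad0\le i<R,$$

are disjoint and equally likely. So $E_0$ has probability at most $1/R$. If $Z_0\in C$ and $E_0$ fails, then $(Z_0,Z_1)$ lies on a closed walk of length at most $5R$. The exceptional arcs from large vertices therefore have weight at most $K/(\eta R)=\eta$.

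Next let $Q$ be the restriction of $P$ to light arcs that start at small vertices, and let $\delta$ be its total weight. The Cauchy–Schwarz inequality gives

$$\delta^2\le\sum_{a,a',b}\frac{Q(a,b)\,Q(a',b)}{\mu(b)}.$$

Since $Q(a',b)/\mu(b)\le K\mu(a')$, the terms with $a'$ in the ball of $a$ contribute at most $\delta\eta$.

For the other terms, fix $a$ and put $h(x)=\min(\mathrm{dist}(a,x),R+1)$. Along an arc, $h$ rises by at most 1. Its mean change under $P$ is zero, so its mean fall is at most 1. It falls by at least $R$ along any arc $(a',b)$ for which $\mathrm{dist}(a,a')>R$ and $(a,b)$ is an arc. These arcs therefore have weight at most $1/R$.

Now use $Q(a,b)/\mu(b)\le K\mu(a)$ and sum over $a$. The terms with $\mathrm{dist}(a,a')>R$ contribute at most $K/R=\eta^2$. By symmetry, so do the terms with $\mathrm{dist}(a',a)>R$. Thus $\delta^2\le\delta\eta+2\eta^2$, which gives $\delta\le2\eta$. □

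### 2.3 Forcing Large Focused Sets

For the lower bounds we give each function a level. The algorithms will be designed so that a chain of functions can climb only one level at a time, while the link at one special function falls a long way.

Call the words in $Y^r$ *addresses*. A *line in direction $i$* is a set of $q$ addresses that agree outside coordinate $i$. A permutation $\pi$ of coordinates acts by $(\pi\alpha)_{\pi(j)}=\alpha_j$.

**DEFINITION 3.** *A* ladder *with $r$ registers and $n\ge1$ stages gives each address $\alpha\in Y^r$ a stage $\tau(\alpha)\in\{0,\dots,n\}$ and an integer interval $[\mathrm{lo}(\alpha),\mathrm{hi}(\alpha)]$, which is a single point if $\tau(\alpha)=0$. Each stage $t\ge1$ has a* key *$\ell_t\in Y$ and is of one of two kinds.*

1. Line stage. *There is a direction $i$ such that the following holds on every line in that direction that contains an address of stage $t$. No address has a stage later than $t$, and $\mathrm{lo}$ is constant. The address $\alpha^*$ with $\alpha^*_i=\ell_t$ has a stage earlier than $t$. Every address $\alpha$ of stage $t$ has $\mathrm{hi}(\alpha)\le\mathrm{hi}(\alpha^*)+1$.*

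2. Permutation stage. *Contents are prescribed for some coordinates, and $\pi$ is a permutation of the others. Addresses with the prescribed contents are* active. *Every address of stage $t$ is active, and no active address has a later stage. Every active $\alpha$ satisfies*
$$h_A(\pi\alpha)\le h_B(\alpha)+1,$$
*where $(h_A,h_B)=(\mathrm{hi},\mathrm{lo})$ on addresses of stage $t$, and $(h_A,h_B)=(\mathrm{lo},\mathrm{hi})$ on addresses of earlier stages. The key is arbitrary.*

*The* height *of the ladder is the largest value of $\mathrm{hi}-\mathrm{lo}$.*

**LEMMA 3.** *Suppose a ladder has $r$ registers, $n$ stages and height $H$. If $m\ge2n+r$ and $N\ge3m$, then there are algorithms $A$ and $B$ with overlap at most $r+2$, a function $f$, and a performance measure $u$ such that*

$$\Delta(g)=u(\mathrm{tr}_A(g))-u(\mathrm{tr}_B(g))$$

*is at least $-1$ for every $g$, and $\Delta(f)\ge H$. Consequently $\varphi(f)>H$.*

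PROOF. Reserve *registers* $z_1,\dots,z_r$, *table points* $x_1,\dots,x_n$, and $m$ private points for each algorithm. The address of $g$ is $\alpha=(g(z_1),\dots,g(z_r))$. Say that $x_t$ is *on* in $g$ if $g(x_t)=\ell_t$, and *off* otherwise. The *level* of $g$ is

$$D(g)=\begin{cases}\mathrm{hi}(\alpha)&\text{if }\tau(\alpha)\ge1\text{ and }x_{\tau(\alpha)}\text{ is on},\\ \mathrm{lo}(\alpha)&\text{otherwise.}\end{cases}$$

Each algorithm follows the rules below, using the values that it has itself seen. At a step $(x,x')$, algorithm $A$ samples $x$ and algorithm $B$ samples $x'$. A dash means the next unused private point. After REPAIR or FINISH ends, private points fill the run to $m$ steps.

```
MAIN
  for t = 1 to n
      step (-, x_t);  if the value is not key t, go to REPAIR
      step (x_t, -);  if the value is key t, go to FINISH
  go to FINISH with t = n

FINISH
  step (z_j, z_j) for each register not yet sampled
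  if the address has stage k > t, step (x_k, x_k)

REPAIR, when t is a line stage in direction i
  step (z_j, z_j) for each j other than i
  if this line has no address of stage t, go to FINISH
  step (x_t, z_i);  step (z_i, -)

REPAIR, when t is a permutation stage
  step (z_j, z_j) for each prescribed coordinate j
  if the contents are not as prescribed, go to FINISH
  step (z_pi(j), z_j) for each remaining j
```

Neither algorithm repeats a point, and the rules take at most $2n+r$ steps.

If $x_1$ is off, then $B$ leaves MAIN at $t=1$. If $x_1$ is on, then $A$ leaves MAIN at $t=1$. Apart from private points, an algorithm that leaves at $t=1$ samples only $x_1$, the registers, and at most one more table point. So the overlap is at most $r+2$.

We claim that

$$\mathrm{tr}_A(g')=\mathrm{tr}_B(g)\quad\Longrightarrow\quad D(g')\le D(g)+1.\tag{3}$$

Equal traces follow the same branch of the rules. Let $t$ be the index at which they leave MAIN. Then $x_1,\dots,x_{t-1}$ are off in $g'$ and on in $g$. There are three cases.

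*The branch ends in FINISH.* Both functions have the same address $\alpha$. If $\tau(\alpha)>t$, they agree at $x_{\tau(\alpha)}$ and have equal levels. If $\tau(\alpha)<t$, then $D(g')=\mathrm{lo}(\alpha)\le D(g)$. If $\tau(\alpha)=t$, then FINISH was entered directly from MAIN. So $x_t$ is on in $g$, and $D(g)=\mathrm{hi}(\alpha)\ge D(g')$.

*The branch ends in a line repair.* Both addresses lie on the same line. Let $y$ be the value at step $(x_t,z_i)$. If $y\ne\ell_t$, then $x_t$ is also off in $g'$. So $D(g')$ is the common value of $\mathrm{lo}$ on the line, which is at most $D(g)$. If $y=\ell_t$, then $g$ has address $\alpha^*$ and $D(g)=\mathrm{hi}(\alpha^*)$. Here $D(g')$ is either the common value of $\mathrm{lo}$ or the value of $\mathrm{hi}$ at an address of stage $t$. Both are at most $\mathrm{hi}(\alpha^*)+1$.

*The branch ends in a permutation repair.* Now $g$ has an active address $\alpha$, the address of $g'$ is $\pi\alpha$, and $x_t$ is off in $g$. So $D(g')\le h_A(\pi\alpha)\le h_B(\alpha)+1=D(g)+1$.

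This proves (3). Define

$$u(c)=\min\{D(g):\mathrm{tr}_B(g)=c\}.$$

For every $g$ we have $u(\mathrm{tr}_B(g))\le D(g)$, and (3) gives $u(\mathrm{tr}_A(g))\ge D(g)-1$. Hence $\Delta(g)\ge-1$.

Choose $\alpha$ with $\mathrm{hi}(\alpha)-\mathrm{lo}(\alpha)=H$. Let $c^*$ be a trace that takes neither exit inside the loop and then reads $\alpha$. As a trace of $B$ it forces the level $\mathrm{hi}(\alpha)$. As a trace of $A$ it forces the level $\mathrm{lo}(\alpha)$. Any $f$ with $\mathrm{tr}_A(f)=c^*$ therefore has $\Delta(f)\ge u(c^*)-D(f)=H$.

Finally, $\Delta$ sums to zero over a focused set. So a focused set containing $f$ has at least $H$ other members. □

#### 2.3.1 Long Runs

Identify $Y$ with $\{0,\dots,q-1\}$. We use the modular Gray code [4] on $Y^d$. If $0\le j<q^d$ has base-$q$ digits $j_0,\dots,j_{d-1}$, least significant first, put

$$\gamma_j=(j_0-j_1,\ j_1-j_2,\ \dots,\ j_{d-2}-j_{d-1},\ j_{d-1})\bmod q.$$

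These words are distinct. The word $\gamma_{j+1}$ is obtained by adding 1 modulo $q$ to one coordinate of $\gamma_j$. For $d=0$ there is one empty word.

**THEOREM 4.** *If $s\ge3$, $1\le n\le2q^{s-3}$ and $m\ge2n+s-2$, then $\Phi(q,m,s)>n$. In particular, for $s\ge3$ and $m\ge4q^{s-3}+s$,*

$$2q^{s-3}<\Phi(q,m,s)<3q^s.$$

PROOF. Take $r=s-2$ and the Gray code on $Y^{r-1}$. For $0\le j<q^{r-1}$ define

$$\alpha_{2j+1}=(\gamma_j,\ j\bmod q),\qquad\alpha_{2j+2}=(\gamma_j,\ (j+1)\bmod q).$$

These addresses are distinct, and consecutive ones differ in one coordinate. In each of them, the last coordinate minus the sum of the others is 0 or 1 modulo $q$. That quantity takes every value once on a line, so no line contains three of these addresses.

For $t\le n$, give $\alpha_t$ stage $t$ and interval $[0,t]$. Give every other address stage 0 and interval $[0,0]$. Stage 1 is a permutation stage in which only $\alpha_1$ is active. Each stage $t\ge2$ is a line stage with $\alpha^*=\alpha_{t-1}$. This ladder has height $n$. Apply Lemma 3 for the lower bound and Theorem 2 for the upper bound. □

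The same ladder shows that the exceptions in Theorem 3 cannot be removed. Add one new point $y$ and enough private points. Let $D'(g)=D(g)$ if $g(y)\ne0$, and $D'(g)=0$ otherwise. Both algorithms now start with a private point.

- If its value is 0, they sample $y$. If the value at $y$ is nonzero, they execute FINISH with $t=0$. All remaining steps are private.
- If its value is nonzero, they run as before and then sample $y$. The one exception is that after seeing $c^*$, algorithm $A$ samples a private point instead of $y$.

Inequality (3) holds for $D'$: in the exceptional branch $D'(g')=0$, and in every other branch $g$ and $g'$ agree at $y$. The trace $(1,c^*,1)$ forces level $n$ for $B$ and level 0 for $A$. Choose $f$ on which $A$ has this trace, with value 0 at $y$ and at the first private point of $B$. The two runs on $f$ are disjoint, yet the argument of Lemma 3 gives $\varphi(f)>n$. So $\varphi(f)$ is unbounded on functions with disjoint runs, even when $q=2$.

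#### 2.3.2 Short Runs

The ladder in Theorem 4 gains one level per stage, so its height is less than $m$. To gain more, we use permutation stages to join many intervals at once.

**DEFINITION 4.** *A* program *starts with one word of $Y^p$ and repeatedly changes the current set of words by the following operations.*

- *WRITE$(i,\ell)$ sets coordinate $i$ of every word to $\ell$.*
- *SPREAD$(\pi)$ uses a permutation $\pi$ of the coordinates. In each $\pi$-orbit $O$ that meets the current set, it chooses a current word $\beta$. It replaces the current words in $O$ either by $\{\beta\}$ or, if $|O|>1$, by $O\setminus\{\beta\}$. These choices are part of the program.*

**LEMMA 4.** *Suppose a program with $T\ge2$ operations ends with $H$ words, and $q^d\ge T$. Then there is a ladder with $p+3d$ registers, $2T+1$ stages and height $H$.*

PROOF. Number the operations backwards, so that operation $t$ turns a set $U_t$ into $U_{t-1}$. Thus $|U_T|=1$ and $|U_0|=H$. The *classes* of an operation are the lines in direction $i$ for WRITE, and the $\pi$-orbits for SPREAD.

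In each class that meets $U_{t-1}$, select one word of $U_t$ as the *parent* of all words of $U_{t-1}$ in that class. For SPREAD, select the chosen word $\beta$. This defines a tree with levels $U_T,\dots,U_0$. Delete from each $U_t$ the words with no descendant in $U_0$. Now each class that meets $U_{t-1}$ contains exactly one word of $U_t$, and the other classes contain none. A word of $U_t\cap U_{t-1}$ is its own parent and its own only child.

Give each $\beta\in U_t$ an interval $I_t(\beta)$ whose length is its number of descendants in $U_0$. The root receives $[0,H]$. The intervals of the children of a word are placed end to end to fill the interval of that word. For SPREAD, the children of $\beta$ are taken in the order $\pi\beta,\pi^2\beta,\dots$.

Next we add a clock, so that different operations use different addresses. Using the Gray code on $Y^d$, define $\kappa_0,\dots,\kappa_T\in Y^{3d}$ by

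$$\kappa_{3j}=(\gamma_j,\gamma_j,\gamma_j),\quad\kappa_{3j+1}=(\gamma_{j+1},\gamma_j,\gamma_j),\quad\kappa_{3j+2}=(\gamma_{j+1},\gamma_{j+1},\gamma_j).$$

There are enough code words because $\lceil T/3\rceil+1\le T\le q^d$. Let $\Lambda_t$ be the line through $\kappa_{t-1}$ and $\kappa_t$. Points of $\Lambda_{3j+1}$, $\Lambda_{3j+2}$ and $\Lambda_{3j+3}$ have the respective forms

$$(*,\gamma_j,\gamma_j),\qquad(\gamma_{j+1},*,\gamma_j),\qquad(\gamma_{j+1},\gamma_{j+1},*).$$

Comparing the fixed blocks shows that two of these lines meet only if they are consecutive, and that $\Lambda_t\cap\Lambda_{t+1}=\{\kappa_t\}$.

An address is a pair $(\alpha,\kappa)\in Y^p\times Y^{3d}$. For $\alpha\in U_0$, give $(\alpha,\kappa_0)$ stage 1 and interval $I_0(\alpha)$. For $1\le t\le T$, make the following assignments.

1. If $\alpha\in U_{t-1}$, then $(\alpha,\kappa_t)$ has stage $2t$ and interval $I_{t-1}(\alpha)$. For $\kappa\in\Lambda_t\setminus\{\kappa_{t-1},\kappa_t\}$, the address $(\alpha,\kappa)$ has stage 0, and its single point is the left end of $I_{t-1}(\alpha)$.
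2. If $\beta\in U_t\setminus U_{t-1}$, then $(\beta,\kappa_t)$ has stage $2t+1$ and interval $I_t(\beta)$.
3. If $\alpha\notin U_t\cup U_{t-1}$ lies in the class of $\beta\in U_t$, then $(\alpha,\kappa_t)$ has stage 0. Its single point is the left end of $I_t(\beta)$, unless the operation is SPREAD and $\beta\notin U_{t-1}$. In that case, with $L$ the length of the orbit, choose the single points so that the intervals of $\pi\beta,\dots,\pi^{L-1}\beta$ run end to end through $I_t(\beta)$.

The intersection property of the lines ensures that no address is assigned twice. All remaining addresses have stage 0 and interval $[0,0]$. Note that for $0\le t\le T$ and every $\beta\in U_t$, the address $(\beta,\kappa_t)$ has interval $I_t(\beta)$ and stage at most $2t+1$.

We check Definition 3. Stage 1 is a permutation stage with prescribed clock $\kappa_0$ and the identity permutation, because its intervals have length 1.

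Stage $2t$ is a line stage. The relevant lines are $\{\alpha\}\times\Lambda_t$ for $\alpha\in U_{t-1}$, and the key selects $\alpha^*=(\alpha,\kappa_{t-1})$. This address has an earlier stage and the same interval as $(\alpha,\kappa_t)$. The other addresses on the line have stage 0 and the same value of $\mathrm{lo}$.

If operation $t$ is WRITE$(i,\ell)$, then stage $2t+1$ is a line stage with direction $i$ and key $\ell$. On the line through an address $(\beta,\kappa_t)$ of this stage, the key selects the only child of $\beta$. That address has stage $2t$ and the same interval. The other addresses again have stage 0 and the same value of $\mathrm{lo}$.

If operation $t$ is SPREAD$(\pi)$, then stage $2t+1$ is a permutation stage with prescribed clock $\kappa_t$ and permutation $\pi$. No active address has a later stage. On an orbit with no address of stage $2t+1$, the value of $\mathrm{lo}$ is constant, so the required inequality holds. Every other orbit has exactly one address of that stage, its parent $\beta$. Omitting the clock from the notation, we have

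$$\mathrm{lo}(\pi\beta)=\mathrm{lo}(\beta),\qquad\mathrm{lo}(\pi^{j+1}\beta)=\mathrm{hi}(\pi^j\beta)\ \ (1\le j\le L-2),\qquad\mathrm{hi}(\beta)=\mathrm{hi}(\pi^{L-1}\beta).$$

These equations say that $h_A(\pi\alpha)=h_B(\alpha)$ around the whole orbit.

The root has interval $[0,H]$, so the height is $H$. □

**LEMMA 5.** *For $r\ge1$ and $2\le v\le q$, there is a program on $Y^{r+4}$ with between 2 and $19r+7v$ operations that ends with at least $\max(2,v/e)^r$ words.*

PROOF. Use $r$ main coordinates, one scratch coordinate and three flags. Initially the flags are 100 and all other coordinates are 0.

Five operations close the current set under any permutation $\pi$ that fixes the flags. First SPREAD by a cyclic shift of the flags, replacing each word by two copies with flags 010 and 001. Then SPREAD by $\pi$, choosing corresponding words $\beta$ in the two copies of each orbit. Keep $\beta$ in the first copy. Take the rest of the orbit in the second copy, or keep $\beta$ if the orbit is a single word. Three WRITE operations restore the flags to 100.

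Seven operations make an *optional write* of $\ell$ in a main coordinate $i$, which keeps both the old words and the new ones. Write $\ell$ in the scratch coordinate, close under the exchange of that coordinate with $i$, and write 0 in the scratch coordinate.

Let $J_i$ consist of 0, 1, and all $\ell<v$ for which $[\ell/v,(\ell+1)/v)$ meets $[(i-1)/r,i/r)$. There are fewer than $r+v$ intersecting pairs of intervals. So at most $2r+v$ optional writes produce $J_1\times\dots\times J_r$ in the main coordinates.

Now close under the cycles $(1\,2),(1\,2\,3),\dots,(1\cdots r)$ in turn. This produces all rearrangements, since every permutation of $1,\dots,j$ is a permutation of $1,\dots,j-1$ followed by a power of $(1\cdots j)$. The number of operations is at most $7(2r+v)+5r$.

The final set contains all $2^r$ binary words. For the other bound, choose $\theta_1,\dots,\theta_r$ independently and uniformly in $[0,1)$. The word $(\lfloor v\theta_1\rfloor,\dots,\lfloor v\theta_r\rfloor)$ is uniform among $v^r$ words. With probability $r!/r^r\ge e^{-r}$, each interval $[(i-1)/r,i/r)$ receives exactly one of the numbers. The word then belongs to the final set. So that set has at least $(v/e)^r$ members. □

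**THEOREM 5.** *There is an absolute constant $C\ge1$ such that, for every $q\ge2$:*

*(a) $\Phi(q,m,s)\ge w^{s-12}/C^s$ whenever $0\le s\le m/160$;*

*(b) $\Phi(q,m,s)\ge w^{s/C}$ whenever $4\le s\le m$.*

PROOF. Suppose first that $1\le s\le m/160$. Put

$$v=\min(q,\lfloor m/60\rfloor),\qquad d=\lceil\log_q(17sv)\rceil,\qquad r=s-6-3d.$$

Then $v\ge2$ and $v\ge w/240$.

If $r\ge1$, Lemma 5 gives a program with $T\le19s+7v\le17sv\le q^d$ operations. Lemma 4 turns it into a ladder with $r+4+3d=s-2$ registers. The number of steps needed in Lemma 3 is

$$2(2T+1)+s-2\le77s+28v\le m.$$

Hence

$$\Phi(q,m,s)\ge\max(2,v/e)^r\qquad\text{if }r\ge1.\tag{4}$$

(a) We have $\Phi(q,m,s)\ge e^{-s}v^r$, by (4) if $r\ge1$ and trivially otherwise. Since $v\le q$, we have $d\le1+\log_v(17sv)$, so $v^d\le17sv^2$. Therefore

$$\Phi(q,m,s)\ge\frac{v^{s-12}}{e^s(17s)^3}.$$

Together with $v\ge w/240$, this proves (a) for $s\ge12$. For $s<12$ the claimed bound is at most 1.

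(b) Since $d\le2+\log_2(17s)$, there is an absolute integer $s_0$ such that $r\ge s/2$ for $s\ge s_0$. Also $\max(2,v/e)^{11}\ge2^{10}w/(240e)\ge w$. So (4) gives

$$\Phi(q,m,s)\ge w^{s/22}\qquad\text{for }s_0\le s\le m/160.$$

The function $\Phi$ is nondecreasing in $s$. For $160s_0\le s\le m$, apply the last bound with $\lfloor s/160\rfloor$ in place of $s$. For the remaining values $4\le s<160s_0$ with $s\le m$, Theorem 4 gives

$$\Phi(q,m,s)\ge\Phi(q,m,4)\ge\min(2q+1,\lfloor m/2\rfloor)\ge\max(2,w/6)\ge w^{1/4}.$$

A sufficiently large $C$ covers both ranges. □

Theorems 2 and 5 together give the main result.

**COROLLARY 1.** *For all $q\ge2$ and $4\le s\le m$,*

$$\Phi(q,m,s)=\min(q,m)^{\Theta(s)},$$

*where the implied constants are absolute.*

### 2.4 Three or More Algorithms

For any number of algorithms there is still a bound that does not depend on $N$. However, the polynomial bound for constant overlap fails as soon as there are three.

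**THEOREM 6.** *(a) For any $k$ algorithms, every function lies in a focused subset of its permutation closure with at most $\min((km)!,\,q^{km})$ members.*

*(b) For every $m\ge5$ and $N\ge4m$, there are a codomain with at most $m$ values, three algorithms with pairwise overlap at most 4, and a function $f$ with $\varphi(f)\ge2^{\lfloor(m+1)/3\rfloor}-1$.*

PROOF. (a) Put $n=\min(N,km)$. Let $M$ be the $n$-step algorithm that simulates $A_1,\dots,A_k$ in turn, reusing known values, and then samples further points in a fixed order. Its trace determines the trace of each $A_i$. For each distinct rearrangement of $\mathrm{tr}_M(f)$, choose one function in the permutation closure of $f$ on which $M$ has that trace. Choose $f$ for its own trace. This gives a set $F$ of at most $\min(n!,q^n)$ functions.

Fix $c\in Y^m$, and take one variable $p_y$ for each $y\in Y$. Let $G_i$ be the sum of $p_{a_1}\cdots p_{a_n}$ over all traces $a$ of $M$ that give $A_i$ the trace $c$. If $p$ is a probability vector, $G_i(p)$ is the probability that $A_i$ has trace $c$ when function values are drawn independently from $p$. This equals $p_{c_1}\cdots p_{c_m}$ for every $i$.

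The $G_i$ are homogeneous of the same degree and agree on all probability vectors, so they are the same polynomial. The coefficient of the monomial of $\mathrm{tr}_M(f)$ in $G_i$ counts the members of $F$ on which $A_i$ has trace $c$. Hence $F$ is focused.

(b) Put $n=\lfloor(m-2)/3\rfloor$ and $Y=\{0,\dots,\lceil n/2\rceil\}\times\{1,2\}$. Call the first part of a value its *digit*. Use two registers, table points $x_1,\dots,x_n$, and $m$ private points for each algorithm. The address of a function is now the pair of digits in its registers.

For $0\le t\le n$ let $\alpha_t=(\lceil t/2\rceil,\lfloor t/2\rfloor)$. The line $\Lambda_t$ through $\alpha_{t-1}$ and $\alpha_t$ contains no other $\alpha_j$. Let $\ell_t$ be the coordinate of $\alpha_{t-1}$ in the direction of this line. For $i=1,2$, put $D_i(g)=2^t-1$ if $g$ has address $\alpha_t$ with $t\ge1$ and $g(x_t)=(\ell_t,i)$. Otherwise put $D_i(g)=0$.

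A step now lists points for three algorithms $A,B_1,B_2$. Round $t$ of MAIN is as follows.

1. Step $(-,x_t,-)$. Go to REPAIR unless the value is $(\ell_t,1)$.
2. Step $(-,-,x_t)$. Go to REPAIR unless the value is $(\ell_t,2)$.
3. Step $(x_t,-,-)$. Go to FINISH if the digit is $\ell_t$ or if $t=n$.

In FINISH, all three sample the remaining registers, and then $x_j$ if the address is $\alpha_j$ with $j>t$. In REPAIR, all three sample the register that is constant on $\Lambda_t$. If its digit shows that the address is off $\Lambda_t$, they go to FINISH. Otherwise they take the steps $(x_t,z,z)$ and $(z,-,-)$, where $z$ is the other register. These rules use at most $3n+2\le m$ steps, and private points fill the rest.

The three algorithms need mutually exclusive values at $x_1$ to reach round 2. So on any function, at least two of them sample at most four points that are not private. This bounds each pairwise overlap by 4.

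We claim that if $\mathrm{tr}_A(g)=\mathrm{tr}_{B_1}(g_1)=\mathrm{tr}_{B_2}(g_2)$, then

$$D_1(g)+D_2(g)\le D_1(g_1)+D_2(g_2)+1.\tag{5}$$

Let $t$ be the last round entered. For $1\le j<t$, the digit of $g(x_j)$ is not $\ell_j$, and $g_i(x_j)=(\ell_j,i)$.

Suppose the branch ends in FINISH, so that the three addresses agree. At $\alpha_j$ with $j>t$, the two sums in (5) are equal. At $\alpha_t$, FINISH was entered from MAIN, so the right side is $2(2^t-1)+1$ and the left side is at most $2^t-1$. At every other address the left side is 0.

Suppose the branch ends in REPAIR. The left side is 0 unless the digit at step $(x_t,z,z)$ is $\ell_t$. In that case $g_1$ and $g_2$ have address $\alpha_{t-1}$. The right side is then $2(2^{t-1}-1)+1=2^t-1$, which is at least the left side. This proves (5).

Define $u_i(c)=\min\{D_i(g):\mathrm{tr}_{B_i}(g)=c\}$ and

$$\Delta(g)=\sum_{i=1}^2\bigl(u_i(\mathrm{tr}_A(g))-u_i(\mathrm{tr}_{B_i}(g))\bigr).$$

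By (5) and the inequality $u_i(\mathrm{tr}_{B_i}(g))\le D_i(g)$, we have $\Delta(g)\ge-1$ for all $g$.

Let $c^*$ be a trace that completes every round, always with a third digit different from $\ell_t$, and then reads the address $\alpha_n$. Then $u_1(c^*)=u_2(c^*)=2^n-1$. If $\mathrm{tr}_A(f)=c^*$, then $D_1(f)=D_2(f)=0$, so $\Delta(f)\ge2^{n+1}-2$. Since $\Delta$ sums to zero over a focused set, $\varphi(f)\ge2^{n+1}-1$. □

## 3. DISCUSSION AND CONCLUSIONS

For two deterministic algorithms limited to $m$ steps, a small focused set does not require benign interaction. Overlap at most $s$ gives at most $3w^s-1$ functions, and for $4\le s\le m$ the worst case is $\min(q,m)^{\Theta(s)}$.

This has a direct meaning for comparisons. Suppose the overlap is at most $s$, and $A$ beats $B$ on $f$ by a margin $\delta>0$ under some performance measure. By Theorem 2, changing at most $2m$ values of $f$ gives a function on which $B$ wins by at least $\delta/(3w^s-2)$. The measures built in Lemma 3 show that for $4\le s\le m$, a loss of a factor $w^{\Omega(s)}$ cannot be avoided.

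Pairwise comparisons also differ from simultaneous ones. Each pair of the algorithms in Theorem 6(b) ties over a set of $O(m^4)$ functions containing $f$. A tie among all three needs exponentially many.

Some questions remain. For long runs, our upper and lower bounds differ by a factor of at most $3q^3/2$, and we have not determined the exact power of $q$. The algorithms in the lower bounds were built for the purpose, so familiar local search methods may have much smaller focused sets. Finally, Theorem 3 counts all functions equally. It does not say how often its exceptions occur within a structured class of problems.

## 4. REFERENCES

[1] J. Culberson. On the futility of blind search: An algorithmic view of "No Free Lunch". *Evolutionary Computation*, 6(2):109–127, 1998.

[2] E. Duéñez-Guzmán and M. Vose. No Free Lunch and benchmarks. *Evolutionary Computation*, 21(2):293–312, 2013.

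[3] T. Joyce and J. M. Herrmann. A review of No Free Lunch theorems, and their implications for metaheuristic optimisation. In X.-S. Yang, editor, *Nature-Inspired Algorithms and Applied Optimization*, pages 27–51. Springer, 2018.

[4] D. Knuth. *The Art of Computer Programming*, volume 4A, section 7.2.1.1. Addison-Wesley, 2011.

[5] J. McDermott. When and why metaheuristics researchers can ignore "No Free Lunch" theorems. arXiv:1906.03280, 2019.

[6] J. Rowe, M. Vose, and A. Wright. Reinterpreting No Free Lunch. *Evolutionary Computation*, 17(1):117–129, 2009.

[7] C. Schumacher, M. Vose, and D. Whitley. The No Free Lunch and problem description length. In *GECCO-01*, pages 565–570. Morgan Kaufmann, 2001.

[8] J. Soares. Maximum diameter of regular digraphs. *Journal of Graph Theory*, 16(5):437–450, 1992.

[9] D. Whitley and J. Rowe. Focused No Free Lunch theorems. In *GECCO-08*. ACM, 2008.

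[10] D. Wolpert and W. Macready. No Free Lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82, 1997.
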